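# Gordon's Escape Theorem for Sparse Binary Matrices: the Gaussian Constant at Column Sparsity $O(\sqrt{m\log n})$

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how sparse a random $m\times n$ measurement matrix can be if it is to inherit the recovery guarantees that Gordon's escape theorem gives for Gaussian matrices. That theorem says that slightly more than $w(T)^2$ rows keep a set $T$ of unit vectors away from the kernel, where $w(T)$ is the Gaussian width.

We show that the theorem holds, with the same leading constant, for random binary or sign matrices with $d\ge C(\epsilon)\sqrt{m\log n}$ non-zeros per column. Here $\epsilon$ is the permitted loss in the constant, and $T$ is any set fixed before the matrix is drawn. No incoherence is assumed, and $m$ may be far smaller than $n$. For example, for large $k$ and $n/k$, linear programming recovers a fixed signal that is $k$-sparse in an arbitrary orthonormal basis from $(2+\epsilon)k\log(n/k)$ binary measurements, with update time $O_\epsilon(\sqrt k\log n)$.

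For these matrices the sparsity bound is tight when $m^{1+\gamma}\le n\le e^{o(m)}$ for a fixed $\gamma>0$. If $d=o(\sqrt{m\log n})$, the kernel is likely to meet a fixed set of width $o(\sqrt m)$.

## I. INTRODUCTION

A linear sketch of a signal $x\in\mathbb R^n$ is a vector $Ax$, where $A$ is an $m\times n$ matrix. Its main costs are the length $m$ and the number $d$ of non-zeros per column. The latter is the time needed to update the sketch when one coordinate of $x$ changes.

Gaussian matrices are the benchmark for length. For $T\subset\mathbb R^n$ let $w(T)=\mathbb E\sup_{z\in T}\langle h,z\rangle$, where $h$ is a standard Gaussian vector. Gordon [Gor88] proved that, for any set $T$ of unit vectors, a standard Gaussian matrix $G$ satisfies
$$\inf_{z\in T}\|Gz\|_2\ \ge\ \sqrt m-w(T)-o(\sqrt m)\tag{1}$$
with high probability. This inequality gives sharp measurement counts for sparse vectors in any orthonormal basis, for low-rank matrices, and for other convex recovery programs [CRPW12]. The price is $d=m$.

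Sparse binary matrices are the benchmark for update time. They support recovery from $O(k\log(n/k))$ measurements, either by linear programming [BGI+08] or by the Sparse Matching Pursuit of Berinde, Indyk and Ružić [BIR08]. These guarantees apply to the standard basis and leave the leading constant open. The constant matters: on one instance in [BIR08], three decoders with the same asymptotic bound need about 5000, 2000 and 450 measurements. The smallest figure belongs to linear programming, for which the experiments of [BGI+08] show almost no difference between sparse and Gaussian matrices.

In this paper we determine the column sparsity at which the standard sparse random matrices satisfy (1) for every $T$. For $m^{1+\gamma}\le n\le e^{o(m)}$ the threshold is $d\asymp\sqrt{m\log n}$. Well above it, recovery guarantees derived from (1) carry over with their leading constants. Well below it, (1) fails even if $w(T)$ is multiplied by any fixed constant. Figure 1 compares this with earlier results.

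| Paper | Matrix | Scope | Sketch length | Column sparsity |
|---|---|---|---|---|
| [Gor88] | Gaussian | every $T$ | $(1+\epsilon)w^2$ | $m$ |
| [MPT07] | dense signs | every $T$ | $O(w^2)$ | $m$ |
| [OT18] | independent entries, fixed moment bound | every $T$ | $w^2+o(n)$ | $\Theta(m)$ |
| [BDN15] | sparse signs | incoherent $T$ | $w^2\,\mathrm{polylog}\,n$ | $\mathrm{polylog}\,n$ |
| [BGI+08], [BIR08] | sparse binary | $\ell_1$ recovery, standard basis | $O(k\log(n/k))$ | $O(\log(n/k))$ |
| This paper | sparse binary or signs | every $T$ | $(1+\epsilon)w^2$ | $O_\epsilon(\sqrt{m\log n})$ |

*Fig. 1. Sufficient sketch lengths. Here $w=w(T)$, and $w^2/\log n$ is assumed to be large in terms of $\epsilon$.*

### A. Techniques and Related Work

The closest results are those of Bourgain, Dirksen and Nelson [BDN15] and of Oymak and Tropp [OT18].

The paper [BDN15] proves a two-sided version of Gordon's theorem for sparse sign matrices. It loses logarithmic factors, and its sparsity depends on the position of $T$ relative to the coordinate axes. For two-sided bounds such a dependence is necessary: restricted isometries of optimal length need $d=\Omega(m)$ when $k\le n/\mathrm{polylog}\,n$ [NN13]. Recovery uses only the lower bound, and this is what allows us to save a square root. One-sided bounds for a single subspace are studied in [CEMT25], [BBG+26].

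The paper [OT18] obtains the Gaussian constant for general independent entries. For convex sets it also treats the failure side of the phase transition, which we do not. Its error is measured against the ambient dimension, so it gives no information when $m$ is a small power of $n$. The universality theorem of [BLM15] for $\ell_1$ minimization also takes $m$ proportional to $n$. When $m$ is a small power of $n$, our theorem appears to be new even for dense sign matrices.

Our proof bounds $\|Az\|_2$ from below by $\langle y,Az\rangle$, using test vectors $y$ that put only a fair share of their energy on the support of each column. For these vectors Gordon's comparison [Gor85] remains valid in the presence of zeros. A related comparison for unequal variances appears in [vH17]. A few large coordinates of $z$ must be exempted from this restriction. The union bound over them is affordable when $d^2\gg m\log n$.

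To pass from Gaussian to discrete entries, we cut $T$ into cells by the majorizing measure theorem. Inside a cell we compare distributions in the convex order. Between cells we use Lindeberg's method and smooth interpolation, as in [Cha05], [Cha06], [OT18], with a randomized replacement similar to [DZ20]. Neither step accumulates an error proportional to $n$.

Compressible vectors in the kernels of sparse random matrices were constructed in [GMM22]. Our lower bound uses a construction of the same kind, based on columns with unusually large overlap.

## II. PRELIMINARIES AND FORMAL STATEMENT OF THE RESULT

Logarithms are natural, $n\ge2$, and $\|\cdot\|$ is the Euclidean norm. The vector $z_I$ agrees with $z$ on $I$ and is zero elsewhere. Throughout, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ are independent standard Gaussian vectors.

**Definition 1.** Let $m=dB$, and divide the rows into $d$ blocks of size $B$. In a *binary sketch*, each column has a single 1 in each block, at independent uniform positions. In a *signed sketch*, these entries are also given independent uniform signs. We put $m_*=m-d$ in the binary case and $m_*=m$ in the signed case.

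These are the Count-Min [CM04] and Count-Sketch [CCF02] matrices. The loss of $d$ in the binary case reflects the fact that all blocks of $Ax$ have the same sum. A signed sketch with $B=1$ is a dense sign matrix.

Besides the classical tail inequalities, we use two theorems of Talagrand.

**Fact 1** [Tal95]. Let $F$ be a convex $\Lambda$-Lipschitz function of independent random vectors, each of norm at most $q$. Then $\Pr[|F-\mathbb EF|>t]\le Ce^{-ct^2/\Lambda^2}$, where $C,c>0$ depend only on $q$.

**Fact 2** (majorizing measures [Tal14]). Every finite $T\subset\mathbb R^n$ has partitions $\mathcal A_0,\mathcal A_1,\dots$ with $|\mathcal A_r|\le2^{2^r}$ such that
$$\sum_r2^{r/2}\operatorname{diam}\mathcal A_r(z)\le Cw(T)\quad\text{for all }z\in T.$$
Here $\mathcal A_r(z)$ is the part containing $z$, and $C$ is absolute.

### A. Formal statement of the result

**Theorem 1.** For every $\epsilon>0$ there is $C(\epsilon)$ with the following property. Let $A$ be a binary or signed sketch with $m\le n$ and $d\ge C(\epsilon)\sqrt{m\log n}$. Then, for every fixed set $T$ of unit vectors, with probability at least $1-1/n$,
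$$\inf_{z\in T}\sqrt B\,\|Az\|\ \ge\ \sqrt{m_*}-w(T)-\epsilon\sqrt m .$$

For the application to recovery, let $b=Ax+\mu$ with $\|\mu\|\le\eta$. Let $\hat x$ minimize a convex function $f$ subject to $\|A\hat x-b\|\le\eta$.

**Corollary 2.** Let $0<\epsilon\le1$, $m\le n$, $B\ge2$ and $d\ge C(\epsilon/12)\sqrt{m\log n}$. Each of the following holds with probability at least $1-1/n$.

(a) Fix $f$ and $x$. Let $T$ be the set of unit vectors in the cone generated by $\{v:f(x+v)\le f(x)\}$. If $m_*\ge(1+\epsilon)w(T)^2$, then $\|\hat x-x\|\le24\eta/(\epsilon\sqrt d)$.

(b) Fix an orthogonal matrix $U$ and let $f(x)=\|U^Tx\|_1$. If $m\ge C_0k\log(en/k)$, for an absolute constant $C_0$, then simultaneously for all $x$,
$$\|\hat x-x\|\le\frac1{\sqrt k}\min_{k\text{-sparse }x'}\|U^Tx-x'\|_1+\frac{24\eta}{\epsilon\sqrt d}.$$

*Proof:* We have $m_*\ge m/2$. So if $m_*\ge(1+\epsilon)w(T)^2$, Theorem 1 gives $\|Az\|\ge\epsilon\sqrt d/12$ on $T$. Since $\|A(\hat x-x)\|\le2\eta$, part (a) follows.

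For (b), use $T=\{Uv:\|v\|=1,\ \|v\|_1\le4\sqrt k\}$, whose squared width is $O(k\log(en/k))$. Let $v=U^T(\hat x-x)$, and let $\Delta$ be the minimum in the statement. Optimality of $\hat x$ gives $\|v\|_1\le2\sqrt k\|v\|+2\Delta$. Hence either $\|v\|\le\Delta/\sqrt k$, or $Uv/\|v\|\in T$. ∎

In (a), it is known [CRPW12] that $w(T)^2\le2k\log(n/k)+5k/4$ for a $k$-sparse vector and the $\ell_1$ norm in any orthonormal basis. For an $n_1\times n_2$ matrix of rank $r$ and the nuclear norm, $w(T)^2\le3r(n_1+n_2-r)$.

**Theorem 3.** For all $\delta,\gamma\in(0,1)$ there is $c>0$ such that the following holds for large $m$. Let $A$ be a binary or signed sketch with $m^{1+\gamma}\le n\le e^{cm}$ and $d\le c\sqrt{m\log n}$. With probability at least $0.9$, there is a vector $v$ supported on the last $\lfloor n/2\rfloor$ coordinates such that
$$Av=Ae_1,\qquad\|e_1-v\|_1\le\delta\sqrt{m/\log n}.$$
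In particular, $\ker A$ meets the set $\{z:\|z\|=1,\ \|z\|_1\le\delta\sqrt{m/\log n}\}$, whose width is at most $2\delta\sqrt m$.

## III. THE ESCAPE THEOREM

The proof uses only the column weights and pairwise overlaps of the sparsity pattern.

**Definition 2.** An $m\times n$ matrix $\Phi_{ui}=a_{ui}X_{ui}$, with $m\le n$, is *$(q,\theta)$-regular* if the following hold.

1. The rows are partitioned into groups of size at most $q$. The restriction of a column of $X$ to a group is called a *packet*. The packets are independent, with mean zero, identity covariance, and norm at most $q$.
2. The numbers $a_{ui}\in[0,L]$ are deterministic, where $L\ge1$ and $L^4\log n\le\theta m$.
3. For all $i$, $|\sum_ua_{ui}^2-m|\le\theta m$. For all $i\ne j$, $\sum_ua_{ui}^2a_{uj}^2\le(1+\theta)m$.

**Theorem 4.** For all $q$ and $\epsilon>0$ there is $\theta>0$ such that the following holds. If $\Phi$ is $(q,\theta)$-regular and $T$ is a fixed set of unit vectors, then $\inf_{z\in T}\|\Phi z\|\ge\sqrt m-w(T)-\epsilon\sqrt m$ with probability at least $1-n^{-2}$.

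*Proof of Theorem 1:* For a signed sketch, condition on the positions of the non-zeros and take $\Phi=\sqrt BA$, $q=1$, $L=\sqrt B$. Then $L^4\log n\le m/C(\epsilon)^2$ and $\sum_ua_{ui}^2=m$. The overlap of two columns is binomial with mean $d/B=d^2/m\ge C(\epsilon)^2\log n$. By the Chernoff bound, condition 3 fails with probability at most $n^{-2}$ when $C(\epsilon)$ is large. Theorem 4 now applies.

For a binary sketch we may assume $B\ge2$ and $\epsilon\le1$. Let $\ell_0=\lceil2/\epsilon\rceil$. Put $\ell=B$ if $B\le\ell_0^2$, and $\ell=\ell_0$ otherwise. In each block form $\lfloor B/\ell\rfloor$ groups of $\ell$ rows and discard the remaining rows. Multiply each group by $\sqrt B\,V$, where $V$ is an $(\ell-1)\times\ell$ matrix whose rows are orthonormal and orthogonal to the all-ones vector.

The resulting matrix $\Phi$ satisfies $\|\Phi z\|\le\sqrt B\|Az\|$. Its number of rows $m'$ satisfies $m'\ge m/4$ and $\sqrt{m'}\ge\sqrt{m-d}-\epsilon\sqrt m/2$.

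Condition on the group, if any, that receives each 1. Its position $j$ within the group is still uniform. The vector $\sqrt\ell\,Ve_j$ has mean zero, identity covariance and norm $\sqrt{\ell-1}$. So condition 1 holds with $q=\ell_0^2$, where $a_{ui}=L=\sqrt{B/\ell}$ on the groups hit by column $i$. Elsewhere $a_{ui}=0$, and we use dummy packets.

Condition 2 holds as before. Both sums in condition 3 have mean $m'$, and both are multiples of binomial variables of mean at least $d/B$. The Chernoff bound and Theorem 4, applied with $\epsilon/2$, complete the proof. ∎

We turn to Theorem 4. By monotone convergence we may assume that $T$ is finite. We may also assume that $w(T)\le\sqrt m$ and that $\epsilon$ is small in terms of $q$. It suffices to prove the bound with error $C\epsilon\sqrt m$.

Until the end of Section IV, the constants $C,c$ depend only on $q$. The notation $o(\cdot)$ refers to $\theta\to0$ with $q$ and $\epsilon$ fixed. In particular, $\log n=o(m)$ and $m,n\to\infty$. Set
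$$\kappa=\frac{\theta^{1/4}}{L\sqrt{\log n}},\qquad s=\Big\lfloor\frac{\epsilon^3m}{\log n}\Big\rfloor .$$
Condition 2 gives $L/\sqrt m=o(\kappa)$ and $L^2=o(s)$.

**Test vectors.** For $I\subset\{1,\dots,n\}$ define
$$Y_I=\Big\{y\in\mathbb R^m:\ \|y\|\le1,\ \ \|y\|_\infty\le\kappa,\ \ \sum_ua_{ui}^2y_u^2\le1\text{ for all }i\notin I\Big\}.$$
Let $N_I(b)=\max_{y\in Y_I}\langle y,b\rangle$. This is a norm, and $\kappa\|b\|\le N_I(b)\le\|b\|$.

For $y\in Y_I$, the map $X\mapsto\langle y,\Phi t\rangle$ is $L\|t\|$-Lipschitz. If $t$ vanishes on $I$, it is $\|t\|$-Lipschitz.

By the volume argument, there is $Y_I'\subset Y_I$ of size at most $(3/\epsilon)^m$ with $Y_I\subset Y_I'+\epsilon Y_I$. Therefore
$$(1-\epsilon)N_I(b)\le\max_{y\in Y_I'}\langle y,b\rangle\le N_I(b).\tag{2}$$

**Cells.** Apply Fact 2, and let $r_0$ be the least integer with $2^{r_0}\ge m$. For every $z\in T$, some $r\in[r_0,r_0+\lceil C/\epsilon^2\rceil]$ satisfies $2^{r/2}\operatorname{diam}\mathcal A_r(z)\le\epsilon^2\sqrt m$. We call the parts obtained in this way *cells*. They cover $T$, and there are at most $e^{Km}$ of them, where $K=K(\epsilon)$.

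A cell $P$ of level $r$ has diameter $\delta_P\le\epsilon^2$, and $\epsilon^2m/\delta_P^2\ge2^r/\epsilon^2$. There are at most $2^{2^r}$ such cells, and $2^r\ge m$. So, for any fixed $c$ and small enough $\epsilon$,
$$\sum_P(3/\epsilon)^m\exp(-c\epsilon^2m/\delta_P^2)\le e^{-m}.\tag{3}$$

**Decomposition.** Let $\mathcal X$ be the set of $s$-sparse vectors of norm at most 1 with entries in $\frac1n\mathbb Z$. Then $|\mathcal X|\le n^{3s}\le e^{3\epsilon^3m}$. For $x\in\mathcal X$ put $I(x)=\{i:|x_i|>\epsilon^2/L\}$, so that $|I(x)|\le L^2/\epsilon^4$.

In each cell choose a point $z_P$, and write
$$z_P=x_P+e_P+t_P .$$
Here $x_P\in\mathcal X$ consists of the $s$ largest coordinates of $z_P$, rounded toward zero. The vector $e_P$ is the rounding error, and $t_P$ consists of the remaining coordinates. Thus $e_P$ is $s$-sparse, $\|e_P\|_\infty\le1/n$, and $\|t_P\|_\infty\le s^{-1/2}$.

### A. Main Lemmas

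The following four lemmas are proved in the next section. The first says that independent contributions add in the norm $N_I$ essentially as they do in the Euclidean norm.

**Lemma 5.** Fix $I$, $b\in\mathbb R^m$ and $\tau\in[0,1]$. Let either $Z=\tau g$, or $Z=\Phi t$ with $\|t\|=\tau$ and $|t_i|\le\epsilon^2/L$ for all $i\notin I$. Then
$$\mathbb EN_I(b+Z)\ge(1-C\epsilon)\sqrt{N_I(b)^2+m\tau^2}-C\epsilon\sqrt m .$$

**Lemma 6.** With probability at least $1-n^{-3}$, both of the following hold.

(i) $N_{I(x)}(\Phi x)\ge(\|x\|-C\epsilon)\sqrt m$ for all $x\in\mathcal X$.

(ii) $\|\Phi v\|\le C\sqrt m\|v\|$ for all $v$ with at most $L^2/\epsilon^4$ non-zeros.

**Lemma 7.** With probability at least $1-n^{-3}$, for every cell $P$ and every $z\in P$, the set $I=I(x_P)$ satisfies
$$N_I\big(\Phi(z-z_P)_{I^c}\big)\le w(P)+C\epsilon\sqrt m .$$

**Lemma 8.** Fix $I$, $b\in\mathbb R^m$, $\tau\in[0,1]$, and at most $e^{Km}$ pairs $(t_P,w_P)\in\mathbb R^n\times\mathbb R$. Suppose that each $t_P$ vanishes on $I$ and satisfies $\tau\le\|t_P\|\le\min(1,\tau+\epsilon)$ and $\|t_P\|_\infty\le s^{-1/2}$. Then, with probability at least $1-e^{-\epsilon^2m}$,
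$$\min_P\big[N_I(b+\Phi t_P)-w_P\big]\ge(1-\epsilon)\mathbb EN_I(b+\tau g)-\mathbb E\max_P\big[\langle h,t_P\rangle+w_P\big]-C\epsilon\sqrt m .$$

*Proof of Theorem 4:* We first show that the widths of the cells and of their chosen points add up to little more than $w(T)$. The variable $V_P=\sup_{z\in P}\langle h,z-z_P\rangle$ has mean $w(P)$ and is $\delta_P$-Lipschitz in $h$. Gaussian concentration and (3) give
$$\sum_P\mathbb E\big(w(P)-V_P-\epsilon\sqrt m\big)_+\le1 .$$
Since $\langle h,z_P\rangle+V_P\le\sup_{z\in T}\langle h,z\rangle$, it follows that
$$\mathbb E\max_P\big[\langle h,z_P\rangle+w(P)\big]\le w(T)+C\epsilon\sqrt m.\tag{4}$$

Divide the cells into classes according to the values $x=x_P$ and $\tau=\epsilon\lfloor\|t_P\|/\epsilon\rfloor$. Within a class, $t_P=z_P-x-e_P$. We have $\mathbb E\langle h,x\rangle=0$ and $|\langle h,e_P\rangle|\le\|h\|_1/n$. So (4) remains true for the maximum over one class, with $t_P$ in place of $z_P$.

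Fix a class and condition on the columns in the support of $x$. The vectors $t_P$ of this class vanish on those columns. Apply Lemma 8 with $I=I(x)$, $b=\Phi x$ and $w_P=w(P)$. There are at most $(2/\epsilon)e^{3\epsilon^3m}$ classes, so its conclusion holds for all of them with probability at least $1-n^{-3}$.

Assume also the conclusions of Lemmas 6 and 7. Since $\|x\|^2+\tau^2\ge1-C\epsilon$, Lemmas 5 and 6(i) give $\mathbb E_gN_I(\Phi x+\tau g)\ge(1-C\epsilon)\sqrt m$. Hence every cell satisfies
$$N_I\big(\Phi(x_P+t_P)\big)\ge\sqrt m-w(T)+w(P)-C\epsilon\sqrt m,\qquad I=I(x_P).\tag{5}$$

Finally, for $z\in P$ write
$$z=(x_P+t_P)+e_P+(z-z_P)_I+(z-z_P)_{I^c}.$$
The columns of $\Phi$ have norm at most $C\sqrt m$, so $\|\Phi e_P\|\le C\sqrt m\,s/n\le C\epsilon\sqrt m$. By Lemma 6(ii), $\|\Phi(z-z_P)_I\|\le C\epsilon^2\sqrt m$. Lemma 7 bounds the last term. Subtracting these three bounds from (5) yields
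$$\|\Phi z\|\ge N_I(\Phi z)\ge\sqrt m-w(T)-C\epsilon\sqrt m.\qquad∎$$

## IV. PROOFS OF LEMMAS 5–8

We write $\sigma_u(t)^2=\sum_ia_{ui}^2t_i^2$ for the variance of $(\Phi t)_u$.

### A. Proof of Lemma 5

If $\tau\le\epsilon$, Jensen's inequality $\mathbb EN_I(b+Z)\ge N_I(b)$ suffices. Assume $\tau>\epsilon$, and let $\sigma_u^2=\mathbb EZ_u^2$.

For both choices of $Z$, different groups of coordinates are independent. Also $\sigma_u\le L\tau$, $\mathbb EZ_u^4\le C\sigma_u^4$, and $\sum_u\sigma_u^2=(1\pm\theta)m\tau^2$.

Let $W_u$ be the variable $Z_u\mathbf 1[|Z_u|\le\sigma_u/\epsilon]/(\tau\sqrt m)$ minus its mean. Then
$$|W_u|\le\frac{2L}{\epsilon\sqrt m}=o(\kappa),\qquad\mathbb EW_u^2\le\frac{\sigma_u^2}{m\tau^2},\qquad\mathbb E\langle W,Z\rangle\ge(1-C\epsilon)\tau\sqrt m .$$
Choose $y^0\in Y_I$ with $\langle y^0,b\rangle=N_I(b)$. Our test vector is $y=\alpha_1y^0+\alpha_2W$, where $(\alpha_1,\alpha_2)$ is the unit vector proportional to $(N_I(b),\tau\sqrt m)$.

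We claim that $y\in(1+C\epsilon)Y_I$ with probability $1-o(1)$. The bound on $\|y\|_\infty$ is immediate. Every other constraint concerns a sum $\sum_u\omega_uy_u^2$, where either $\omega_u=1$, or $\omega_u=a_{ui}^2$ for some $i\notin I$.

For $Z=\Phi t$ and $i\notin I$, condition 3 gives
$$\sum_ua_{ui}^2\sigma_u^2\le(1+\theta)m(\tau^2+L^2t_i^2)\le(1+\theta)(1+\epsilon^2)m\tau^2 .$$
The same bound on $\sum_u\omega_u\sigma_u^2$ is immediate in the other cases. Hence $\mathbb E\sum_u\omega_uW_u^2\le1+\epsilon$. Each group contributes at most $CL^4/(\epsilon^2m)=o(1/\log n)$ to this sum. By the Chernoff bound, the sum exceeds $1+2\epsilon$ with probability at most $n^{-2}$.

The cross term $\sum_u\omega_uy^0_uW_u$ is centered. The squared ranges of its group contributions sum to at most
$$\frac{CL^2}{\epsilon^2m}\sum_u\omega_u^2(y_u^0)^2\le\frac{CL^4}{\epsilon^2m}=o(1/\log n).$$
By Hoeffding's inequality, it exceeds $\epsilon$ with probability at most $n^{-2}$. A union bound over at most $n+1$ constraints proves the claim.

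It remains to evaluate $\langle y,b+Z\rangle$. The centered term $\langle W,b\rangle$ has variance at most $o(\kappa^2)\|b\|^2\le o(1)N_I(b)^2$. The centered term $\langle y^0,Z\rangle$ and the term $\langle W,Z\rangle$ have variance at most $CL^2/\epsilon^2=o(m)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\langle y,b+Z\rangle\ge(1-C\epsilon)\sqrt{N_I(b)^2+m\tau^2}-\epsilon\sqrt m .$$
Together with the claim and $N_I\ge0$, this proves the lemma. ∎

### B. Proof of Lemma 6

Let $s_0=L^2/\epsilon^4$. Condition 2 gives
$$s_0\log n=o(m/L^2).\tag{6}$$

For a fixed unit vector $v$, the function $\|\Phi v\|$ is convex and $L$-Lipschitz in $X$, with mean at most $\sqrt{2m}$. By Fact 1, it exceeds $2\sqrt m$ with probability at most $Ce^{-cm/L^2}$. By (6), we can take a union bound over $1/2$-nets of the unit spheres of all supports of size at most $s_0$. This proves (ii).

For (i), consider first the vectors $v=x_{I(x)}$. There are at most $n^{3s_0}$ of them, and each determines $I=I(x)$. Lemma 5 with $b=0$ gives $\mathbb EN_I(\Phi v)\ge(\|v\|-C\epsilon)\sqrt m$. By Fact 1, a deviation of $\epsilon\sqrt m$ has probability at most $Ce^{-c\epsilon^2m/L^2}$. So, by (6), statement (i) holds for all these $v$ outside an event of probability $o(n^{-3})$.

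Now fix $x=v+t\in\mathcal X$, and condition on columns in $I$ for which (i) holds for $v$. Lemma 5 with $b=\Phi v$ shows that the conditional mean of $N_I(\Phi x)$ is at least $(\|x\|-C\epsilon)\sqrt m$. Since $t$ vanishes on $I$, this function is convex and 1-Lipschitz in the remaining columns of $X$. A deviation of $\epsilon\sqrt m$ therefore has probability at most $Ce^{-c\epsilon^2m}$. A union bound over the at most $e^{3\epsilon^3m}$ elements of $\mathcal X$ finishes the proof. ∎

### C. Proof of Lemma 7

Fix a cell $P$, the set $I=I(x_P)$, and $y\in Y_I'$. The variables $\xi_i=(\Phi^Ty)_i$, for $i\notin I$, are independent and have variance at most 1. Each is a sum of independent centered terms bounded by $\zeta=CL\kappa=o(1/\sqrt{\log n})$. Bernstein's inequality gives
$$\Pr[\pm\xi_i>t]\le\exp\Big(-\frac{t^2}{2+\zeta t}\Big).\tag{7}$$
Obtain $\bar\xi_i$ by clipping $\xi_i$ to $[-3\sqrt{\log n},3\sqrt{\log n}]$ and subtracting the mean. By (7), $\mathbb E(\xi_i-\bar\xi_i)^2\le n^{-3}$.

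**Claim 9.** For every convex function $\varphi$, $\mathbb E\varphi(\bar\xi_i)\le\mathbb E\varphi((1+\epsilon)h_i)$.

*Proof:* Both variables are centered. By the usual characterization of the convex order, it suffices to show that
$$\mathbb E(\pm\bar\xi_i-t)_+\le\mathbb E\big((1+\epsilon)h_i-t\big)_+\quad\text{for all }t\ge0.\tag{8}$$
By (7) and the clipping, $\Pr[\pm\bar\xi_i>t]\le e^{-t^2/(2+\epsilon)}$ for all $t\ge1$. This is at most $\Pr[(1+\epsilon)h_i>t]$ once $t\ge t_0(\epsilon)$. Integration gives (8) for $t\ge t_0$.

By the Berry–Esseen theorem in the Wasserstein distance, $\xi_i$ is within distance $C\zeta$ of a centered Gaussian of the same variance. Hence $\mathbb E(\pm\bar\xi_i-t)_+\le\mathbb E(h_i-t)_++o(1)$, uniformly in $t$. On $[0,t_0]$, the right side of (8) exceeds $\mathbb E(h_i-t)_+$ by at least a positive amount depending only on $\epsilon$. So (8) holds there as well. ∎

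Let $F=\sup_{z\in P}\sum_{i\notin I}\xi_i(z-z_P)_i$. Replacing $\xi$ by $\bar\xi$ changes $\mathbb EF$ by at most 1. We then apply Claim 9 to one coordinate at a time. Since coordinate projections do not increase width,
$$\mathbb EF\le(1+\epsilon)w(P)+1 .$$
The function $F$ is convex and $\delta_P$-Lipschitz in $X$. By Fact 1 and (3), with probability at least $1-Ce^{-m}$ we have $F\le\mathbb EF+\epsilon\sqrt m$ for all $P$ and all $y\in Y_I'$. The lemma follows from (2) and $w(P)\le\sqrt m$. ∎

### D. Proof of Lemma 8

Index arrays by the pairs $(P,y)$ with $y\in Y_I'$. Put
$$\xi_{P,y}=\langle y,\Phi t_P\rangle,\qquad\mu_{P,y}=\langle y,b\rangle-w_P .$$
By (2), it suffices to bound $\min_P\max_y(\xi+\mu)_{P,y}$ from below.

**Smoothing.** Let $\beta=(K+\log(3/\epsilon))\sqrt m/\epsilon$, and define
$$f(\xi)=-\frac1\beta\log\sum_PS_P^{-1},\qquad S_P=\sum_ye^{\beta(\xi+\mu)_{P,y}} .$$
This function differs from the min-max by at most $\epsilon\sqrt m$.

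Its gradient is the probability distribution $\nu_{P,y}=\nu_P\nu_{y|P}$, where $\nu_P\propto S_P^{-1}$ and $\nu_{y|P}=e^{\beta(\xi+\mu)_{P,y}}/S_P$. For an array $\alpha$, write $\nu[\alpha]$ for its mean under $\nu$, and $\bar\alpha_P$ for its conditional mean given $P$. Differentiating in the direction $\alpha$ gives
$$(\log\nu_{P,y})'=\beta\big(\alpha_{P,y}-2\bar\alpha_P+\nu[\alpha]\big).\tag{9}$$
Consequently,
$$f'=\nu[\alpha],\qquad f''=\beta\big(\nu[\alpha^2]-2\nu[\bar\alpha^2]+\nu[\alpha]^2\big).$$
The derivative of $\bar\alpha_P$ is $\beta$ times the conditional variance of $\alpha$. Together with (9), this gives $|f'''|\le C\beta^2\|\alpha\|_\infty\nu[\alpha^2]$.

Set $\lambda=\epsilon\sqrt m\le\beta$ and $H=e^{-\lambda f}$. Then
$$|H'''|\le C\lambda\beta^2\|\alpha\|_\infty\,\nu[\alpha^2]\,H.\tag{10}$$
Moreover, adding $\alpha$ to $\xi$ changes each product $H\nu_{P,y}$ by a factor of at most $e^{5\beta\|\alpha\|_\infty}$.

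**Replacing the entries.** Consider a packet $e$ in column $i$. When its value is $v$, it contributes $\langle c^e_{P,y},v\rangle$ to $\xi_{P,y}$. The vector $c^e_{P,y}$ has entries $a_{ui}y_u(t_P)_i$, for $u$ in the group of $e$. The definition of $Y_I$ gives
$$\sum_e\|c^e_{P,y}\|^2\le1,\qquad\|c^e_{P,y}\|\le\rho:=\frac{CL\kappa}{\sqrt s}=o(m^{-1/2}).\tag{11}$$
Thus $\beta\rho=o(1)$ and $\lambda\beta^2\rho=o(m)$.

Replace each packet, independently with probability $p$, by a standard Gaussian vector. Let $\mathbb E_p$ denote expectation in this ensemble. The derivative of $\mathbb E_pH$ in $p$ is a sum over the packets. The term for $e$ is the difference between the expectations with $e$ Gaussian and with $e$ in its original law.

Fix the other packets, and expand $H$ to second order about $v=0$. The polynomial part has the same expectation under both laws. Let $Q_e(v)$ be the value of $H\,\nu[\|c^e\|^2]$ when the packet equals $v$. By (10), the remainder is at most
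$$C\lambda\beta^2\rho\,\|v\|^3e^{5\beta\rho\|v\|}\,Q_e(0).$$
Under either law, its expectation is at most $C\lambda\beta^2\rho\,Q_e(0)$.

Also $Q_e(v)\ge e^{-5\beta\rho\|v\|}Q_e(0)$, so $Q_e(0)\le2\mathbb E_vQ_e(v)$ under either law. Summing over $e$ and using (11), we obtain
$$\Big|\frac{d}{dp}\mathbb E_pH\Big|\le C\lambda\beta^2\rho\ \mathbb E_pH .$$
Therefore $\mathbb E_0H\le e^{o(m)}\mathbb E_1H$.

By (11), $f$ is 1-Lipschitz in $X$. Gaussian concentration gives $\mathbb E_1H\le\exp(-\lambda\mathbb E_1f+\lambda^2/2)$. By Markov's inequality, the original matrix satisfies
$$\Pr\big[f<\mathbb E_1f-2\epsilon\sqrt m\big]\le e^{-\epsilon^2m}.\tag{12}$$

**Gaussian comparison.** Now let $X$ be Gaussian. We compare $\xi$ with the process
$$\psi_{P,y}=\sum_ug_uy_u\sigma_u(t_P)-\langle h,t_P\rangle .$$
Take two indices, with vectors $(t,y)$ and $(t',y')$. Let $r_u=(a_{ui}t_i)_i$ and $r_u'=(a_{ui}t_i')_i$, with norms $\sigma_u$ and $\sigma_u'$. The increment of $\xi$ has variance
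$$\sum_u\|y_ur_u-y_u'r_u'\|^2=\sum_u(y_u\sigma_u-y_u'\sigma_u')^2+2\sum_uy_uy_u'\big(\sigma_u\sigma_u'-\langle r_u,r_u'\rangle\big).$$
We have $0\le2(\sigma_u\sigma_u'-\langle r_u,r_u'\rangle)\le\|r_u-r_u'\|^2$. Since $t$ and $t'$ vanish on $I$, and $y,y'\in Y_I$, the last term is at most
$$\sum_{i\notin I}(t_i-t_i')^2\sum_ua_{ui}^2|y_uy_u'|\le\|t-t'\|^2 .$$
Thus the increment variances satisfy $D^\xi\le D^\psi$, with equality when the two indices share the same $P$.

The rows of the Hessian of $f$ sum to zero. By (9), its entries are non-negative between indices with different $P$. Take $\xi$ and $\psi$ independent. Gaussian integration by parts gives
$$\frac d{dp}\mathbb Ef\big(\sqrt p\,\xi+\sqrt{1-p}\,\psi\big)=\frac14\sum_{j,j'}(D^\psi-D^\xi)_{jj'}\ \mathbb E\,\partial_j\partial_{j'}f\ \ge0 .$$
Hence $\mathbb E_1f\ge\mathbb Ef(\psi)$.

**Evaluating the comparison process.** Let $t=t_P$. By condition 3,
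$$\sum_u\big(\sigma_u(t)-\|t\|\big)^4\le\sum_u\big(\sigma_u(t)^2-\|t\|^2\big)^2\le3\theta m+2mL^2/s=o(m).$$
So, for every $P$, the vector $(g_u\sigma_u(t_P))_u$ lies within distance $o(m^{1/4})\|g\|_4+\epsilon\|g\|$ of $\tau g$. This bound does not depend on $P$, and its mean is at most $2\epsilon\sqrt m$. Using (2),
$$\mathbb Ef(\psi)\ge(1-\epsilon)\mathbb EN_I(b+\tau g)-\mathbb E\max_P\big[\langle h,t_P\rangle+w_P\big]-C\epsilon\sqrt m .$$
Combining this with (12) proves the lemma. ∎

## V. TIGHTNESS

*Proof of Theorem 3:* A signed sketch is obtained from a binary sketch with block size $2B$ by subtracting rows in pairs. Its kernel contains that of the binary sketch. After adjusting $\delta$ and $\gamma$, it therefore suffices to treat the binary case. In this proof, $o(\cdot)$ refers to $m\to\infty$.

Let $\rho=d/\sqrt{m\log n}\le c$, so that $d/B=\rho^2\log n$. Put $R=10/\delta$ and $j=\lceil R\rho\log n\rceil$. For small $c$ we have $B\ge2$ and
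$$2d/B\le j\le d,\qquad d/j\le R^{-1}\sqrt{m/\log n}.$$

Let $A'$ consist of the last $n'=\lfloor n/2\rfloor$ columns. Let $J$ be the set of those that agree with the first column $a_1$ in exactly $j$ blocks. Each column of $A'$ lies in $J$ independently, with probability
$$\pi=\binom djB^{-j}(1-1/B)^{d-j}\ge\Big(\frac d{jB}\Big)^je^{-2d/B}.$$

If $j\ge2$, then $j\le2R\rho\log n$ and $\pi\ge n^{-2R\rho\log(2R/\rho)-2\rho^2}$. For small $c$ this gives $n\pi\ge m^{1+\gamma/2}$. If $j=1$, then $\pi\ge d^2/(em)$. Since $m\log n=o(n)$, in both cases $n\pi\to\infty$ and
$$\frac dj\sqrt{\frac m{n\pi}}=o\Big(\sqrt{\frac m{\log n}}\Big).\tag{13}$$

Let $\bar a$ be the vector with all entries $1/B$, which is the mean of a column. Given $a_1$ and $J$, the columns in $J$ are independent with mean $\alpha a_1+(1-\alpha)\bar a$, where
$$\alpha=\frac{j/d-1/B}{1-1/B}\in\Big[\frac j{2d},1\Big].$$
Define a vector on the last $n'$ coordinates by
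$$v^0=\frac1\alpha\Big(\frac{\mathbf 1_J}{|J|}-(1-\alpha)\frac{\mathbf 1}{n'}\Big).$$
Then $\|v^0\|_1\le4d/j$. Every column has squared norm $d$, and $|J|\ge n'\pi/2$ with probability $1-o(1)$. Apply Chebyshev's inequality to the two averages. With probability at least $0.95$, the residual $r=a_1-A'v^0$ satisfies
$$\|r\|=O\Big(\frac dj\sqrt{\frac d{n\pi}}\Big).$$

We now remove this residual. All columns, and hence $r$, lie in the space $E$ of vectors whose block sums are equal. On $E$, the second moment matrix of a column is at least $1/B$ times the identity. The matrix Chernoff bound [Tro12] shows that $A'A'^T\succeq n'/(2B)$ on $E$, except with probability at most $me^{-n'/(8m)}=o(1)$.

On this event, the least-norm solution of $A'v^1=r$ satisfies
$$\|v^1\|_1\le\sqrt{n'}\,\|v^1\|\le\sqrt{2B}\,\|r\|=o\big(\sqrt{m/\log n}\big),$$
by (13). Let $v=v^0+v^1$, extended by zeros. Then $Av=Ae_1$ and
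$$\|e_1-v\|_1\le\frac{5d}j+o\big(\sqrt{m/\log n}\big)\le\delta\sqrt{m/\log n}.$$
The bound on the width follows from $\mathbb E\|h\|_\infty\le2\sqrt{\log n}$. ∎

### A. Discussion

The obstruction in Theorem 3 occurs in ordinary sparse recovery. Let $k\le n/2$ be a power of two. Use the Hadamard basis on the first $k$ coordinates and the standard basis on the rest. The signal $e_1$ is $k$-sparse in this basis, and its coefficients have $\ell_1$ norm $\sqrt k$. The vector $v$ has the same sketch, and its coefficients have smaller $\ell_1$ norm whenever $m\le\delta^{-2}k\log n$. So, below the threshold, linear programming can fail with any fixed multiple of the Gaussian number of measurements.

The results have three limitations.

- The constant $C(\epsilon)$ obtained from our proof is at least exponential in $1/\epsilon$. Theorem 1 therefore does not explain the experiments of [BIR08], which use $d=10$ and the standard basis.
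- Theorem 3 concerns the two ensembles of Definition 1. We do not show that every distribution on sparser matrices violates (1).
- For $n=m^{1+o(1)}$, Theorem 1 still applies, but we do not claim that its sparsity is optimal.
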